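# NEARLY OPTIMAL EVALUATION COUNTS FOR EACH FUNCTION OF A SMOOTH CONVEX PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a convex function $g_0$ subject to $m$ convex constraints $g_i\le 0$ over a compact convex set of diameter $D$. Each $g_i$ has an $L_i$-Lipschitz gradient on $\mathbb R^n$, with $L_i$ known. Let $K_i=L_iD^2/\varepsilon$. Under Slater's condition, the method of Beck, Ben-Tal, and Tetruashvili finds an $\varepsilon$-optimal and feasible solution with $O(\sqrt{\max_iK_i}\,\log(1/\varepsilon))$ evaluations of each of the $m+1$ gradients. We give deterministic methods that need no Slater point and evaluate different functions at different rates. Up to logarithmic factors and terms, the first evaluates $g_i$ and its gradient $\sqrt{K_i}$ times, for all $i$ at once. The second uses more function values but evaluates $\nabla g_i$ only $\omega_i\sqrt{K_i}$ times, where $\omega$ depends on the instance and $\|\omega\|_2\le1$. Thus about $m+\sqrt{\sum_iK_i}$ gradients suffice in total. Conversely, in high dimension, every such $\omega$ can be forced, up to a constant factor, on every deterministic method. Only evaluations are counted, and auxiliary convex problems are assumed to be solved exactly.

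**Key words.** convex optimization, functional constraints, oracle complexity, level methods, lower bounds

**AMS subject classifications.** 90C25, 90C47, 90C60

## 1. Introduction

This paper concerns the convex program

$$t^*=\min\{f(x):\ g_i(x)\le0,\ i=1,\dots,m,\ \ x\in X\}.\tag{1.1}$$

Here $X$ is a compact convex set of diameter $D$. The functions $g_0\equiv f,g_1,\dots,g_m$ are convex on $\mathbb R^n$, and their gradients have known Lipschitz constants $L_0,\dots,L_m$. Let $G=\max_{1\le i\le m}g_i$. A point $x\in X$ is *$\varepsilon$-optimal and feasible* if $f(x)\le t^*+\varepsilon$ and $G(x)\le\varepsilon$. We write

$$N=m+1,\qquad K_i=L_iD^2/\varepsilon,\qquad K_{\max}=\max_iK_i .$$

Beck, Ben-Tal, and Tetruashvili [2] solve (1.1) through a sequence of max-type problems. Under Slater's condition their outer process converges linearly with a ratio $\rho<1$. Consequently $O(\sqrt{K_{\max}}\,(1+\log(1/\varepsilon)/\log(1/\rho)))$ inner iterations suffice [2, Theorem 3.3 and Corollary 4.3]. Every inner iteration evaluates all $N$ gradients.

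Other work improves the factor multiplying $\sqrt{K_{\max}}$. Newton-type and secant updates of the level avoid the dependence on $\rho$; see [13, section 2.3.5] and [1]. Zhang and Lan [17] and Deng, Lan, and Lin [7] replace $\log(1/\varepsilon)$ by quantities depending on a Lagrange multiplier. However, a deterministic method that evaluates all gradients together needs $\Omega(N\sqrt{K_{\max}})$ of them on worst-case high-dimensional problems. Our purpose is to go below this number.

Section 2 reduces (1.1) to a sequence of gap reduction problems. The reduction introduces a factor $\kappa$ and a logarithmic term $R$, both defined in (2.1). For fixed data, $R=O(\log(1/\varepsilon))$ and $\kappa=O(\log\log(1/\varepsilon))$. Under Slater's condition, $\kappa\le\log_2\log_2(4/(1-\rho))$ for all $\varepsilon$.

Section 3 gives a method that evaluates each $g_i$ and its gradient $O(\kappa(\sqrt{K_i}+R))$ times. So $K_{\max}$ can be replaced by $K_i$ for all $i$ simultaneously, with no factor depending on $m$.

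Section 4 contains the main result, Theorem 4.2. If gradients are requested only after a test on function values fails, the number $n_i$ of evaluations of $\nabla g_i$ can be kept to

$$n_i=O\big(\kappa(\omega_i\sqrt{K_i\ln N}+R\ln^2N)\big),\qquad \sum_i\omega_i^2\le1.\tag{1.2}$$

Apart from logarithms, the leading term of the total drops from $N\sqrt{K_{\max}}$ to $\sqrt{\sum_iK_i}$, a gain of between $\sqrt N$ and $N$. This method may use more function values than that of [2]. A variant needs only the gradient of $f$ and that of a most violated constraint at each query point.

Section 5 shows that these bounds are optimal up to logarithms for deterministic methods in high dimension. In particular, every vector $\omega$ in (1.2) can be forced.

Separate gradient counts for the terms of a *sum* are known from gradient sliding [10]. For a maximum of $m$ functions, the closest results known to us are the randomized methods of Carmon, Jambulapati, Jin, and Sidford. For $1$-Lipschitz functions on the unit ball, they use $\tilde O(m\varepsilon^{-2/3}+\sqrt m/\varepsilon)$ evaluations when $L_i=O(1/\varepsilon)$ [5], and $\tilde O(m\varepsilon^{-1/3}+\varepsilon^{-2})$ when $L_i=O(1)$ [6]. These counts include function values. They depend polynomially on the size of the gradients, whereas ours depend on it only logarithmically.

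Lin and Zhang [11] develop level methods that exploit hidden smooth pieces. Unlike us, they do not need the index of the active piece. The bounds of Xu [16] count a weighted sum of all gradients as one evaluation, which is a different cost model.

Several ingredients below are borrowed. Gap reduction and projection from a fixed center come from level methods [3, 9], and contracted functions from [8]. Barriers with a proximal term appear in cutting plane methods [12]. One estimate in Lemma 4.1 adapts the dual coordinate ascent step of [14], and the search over an exponent follows an idea of [4]. To our knowledge, the use of a separate adaptive time scale for each function and the bound (1.2) are new.

## 2. Problem formulation

### 2.1. A parametric reduction

Norms are Euclidean, $G_+=\max\{G,0\}$, and constants in $O(\cdot)$ are absolute from now on. Two assumptions are in force.

**Assumption A1.** The data are as in section 1, with $m\ge1$ and $D>0$, and (1.1) is feasible.

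**Assumption A2.** A number $V\ge\varepsilon$ is known such that $|f|\le V$ and $G\le V$ on $X$.

Such a $V$ can be found from one evaluation of every function and gradient at a point $x\in X$, since $|g_i|\le|g_i(x)|+D\|\nabla g_i(x)\|+L_iD^2/2$ on $X$.

Let $\Lambda$ be the least $\lambda\ge0$ for which $f+\lambda G_+\ge t^*$ on $X$, with $\Lambda=\infty$ if there is none. The methods do not use $\Lambda$. Define

$$\kappa=\log_2\log_2\big(4+\min\{\Lambda,V/\varepsilon\}\big),\qquad R=\ln(2V/\varepsilon).\tag{2.1}$$

Suppose that a minimizer $x_G$ of $G$ over $X$ has $G(x_G)<0$. Averaging an infeasible $x\in X$ with $x_G$, with weights proportional to $|G(x_G)|$ and $G(x)$, gives a feasible point. Hence

$$\Lambda\le\frac{f(x_G)-t^*}{|G(x_G)|}=\frac{\rho}{1-\rho},$$

where $\rho$ is the ratio in [2, (3.12)]. This gives the bound on $\kappa$ stated above.

Our methods solve the following subproblem.

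**Problem (GR).** We are given a compact convex set $Z\subset\mathbb R^d$ of diameter at most $1$, convex functions $h_0,\dots,h_m$ on $\mathbb R^d$ with $H_i$-Lipschitz gradients, and $y_1\in Z$ with $\max_ih_i(y_1)\le4$. Either find $y\in Z$ with $\max_ih_i(y)\le3$, or correctly report that

$$Z_0=\{y\in Z:\ h_i(y)\le0\ \text{for all } i\}$$

is empty.

The next reduction uses known techniques and is proved in Appendix A.

**PROPOSITION 2.1.** *An $\varepsilon$-optimal and feasible solution of (1.1) can be computed from $O(\kappa R)$ values of $f$ and $G$ and the solutions of $O(\kappa R)$ instances of (GR), with the following properties.*

(a) *In the $k$th instance, $H_i=c_k^2K_i$ for all $i$, where $c_k>0$ and $\sum_kc_k=O(\kappa)$.*

(b) *A value or gradient of $h_i$ costs one value or gradient of $g_i$, respectively. At any point, the indices attaining $\max_{i\ge1}h_i$ are those attaining $G$ at the corresponding point of $\mathbb R^n$.*

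### 2.2. Windows

Both methods for (GR) use a time variable $\tau\in[1,2]$, a piecewise constant control $v(\tau)\in Z$, and the average

$$y(\tau)=\frac1\tau\Big(y_1+\int_1^\tau v(s)\,ds\Big)\in Z .$$

A *window* $W=(i,\tau,\delta)$ belongs to the function $h_i$. It is opened at time $\tau$ and expires at time $\tau+\delta$, unless it is closed earlier. We associate with it

$$z_W(v)=\frac{\tau y(\tau)+\delta v}{\tau+\delta},\qquad h_W(v)=\frac{(\tau+\delta)\,h_i(z_W(v))-2\tau-2}{\delta}.$$

The function $h_W$ is convex. Its gradient $\nabla h_i(z_W(v))$ is $\delta H_i$-Lipschitz, so short windows have small curvature. The *cut of $W$ at $v$* is the affine function

$$\ell(w)=h_W(v)+\langle\nabla h_W(v),w-v\rangle .$$

Each function has exactly one open window at any moment. To *advance with $v$* means to hold the control at $v$ until an open window expires or $\tau=2$. If $\tau=2$, the method stops and returns $y(2)$. Otherwise each expired window is replaced by a new one.

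**LEMMA 2.2.** *Suppose that a method advances with $v$ only when $h_W(v)\le2$ for all open windows. Then:*

(a) *$h_i(y(\tau))\le2+2/\tau$ for every $i$ and every time $\tau$ reached. In particular, if time $2$ is reached, then $y(2)$ solves (GR).*

(b) *Every cut is nonpositive on $Z_0$.*

*Proof.* (a) The claim holds at $\tau=1$. Suppose that it holds when $W=(i,\tau,\delta)$ is opened. Let $\tau'=\tau+\lambda\delta$, with $0<\lambda\le1$, be reached during this window, and let $\bar v$ be the mean of the control over $[\tau,\tau']$. By convexity $h_W(\bar v)\le2$, that is,

$$(\tau+\delta)h_i(z_W(\bar v))\le2(\tau+\delta)+2 .$$

We have $\tau'y(\tau')=(1-\lambda)\tau y(\tau)+\lambda(\tau+\delta)z_W(\bar v)$, and the two coefficients sum to $\tau'$. Therefore

$$\tau'h_i(y(\tau'))\le(1-\lambda)(2\tau+2)+\lambda\big(2(\tau+\delta)+2\big)=2\tau'+2 .$$

Induction over the windows of $h_i$ proves (a).

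(b) By convexity and (a), $(\tau+\delta)h_i(z_W(w))\le2\tau+2+\delta h_i(w)$. Hence every cut $\ell$ of $W$ satisfies $\ell\le h_W\le h_i$. □

The windows of different functions need not be aligned. This is what allows different evaluation rates.

## 3. Evaluating each function at its own rate

### 3.1. The method

Let $S_i=\max\{1,\lceil\sqrt{H_i}\rceil\}$. All windows of $h_i$ have length $1/S_i$. For each $i$ we store only the latest cut $\ell_i$ and the point $v_i$ at which it was taken. Let

$$Q=\{w\in Z:\ \ell_i(w)\le0,\ \ \langle v_i-y_1,w-v_i\rangle\ge0\ \text{ for all stored }(\ell_i,v_i)\}.$$

Call $i$ *due* if its open window has no cut yet, or if $\|v-v_i\|^2>1/S_i$.

**Algorithm WP (windows with projections).**

- **Initialization.** Set $\tau=1$ and $v=y_1$, and open a window for every $i$.
- **General step.** If no index is due, advance with $v$. Otherwise choose a due $i$, set $v_i=v$, and let $\ell_i$ be the cut of its open window at $v$. If now $Q=\emptyset$, stop and report $Z_0=\emptyset$. If not, let $v$ be the projection of $y_1$ onto $Q$.

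Each projection involves $Z$ and at most $2N$ linear inequalities.

### 3.2. Convergence analysis

**THEOREM 3.1.** *Under Assumptions A1 and A2, Algorithm WP combined with Proposition 2.1 finds an $\varepsilon$-optimal and feasible solution. For every $i=0,\dots,m$, it evaluates $g_i$ and $\nabla g_i$ at most $O(\kappa(\sqrt{K_i}+R))$ times.*

*Proof.* Consider one instance of (GR). Initially $Z_0\subseteq Q$. Since $v$ is the projection of $y_1$ onto $Q$, every $w\in Q$ satisfies $\langle v-y_1,w-v\rangle\ge0$. Together with Lemma 2.2(b), this shows that each update preserves $Z_0\subseteq Q$. A report of emptiness is therefore correct.

The hypothesis of Lemma 2.2 holds, because if $i$ is not due, its open window satisfies

$$h_W(v)\le\ell_i(v)+\frac{H_i}{2S_i}\|v-v_i\|^2\le\frac{H_i}{2S_i^2}\le\frac12 .$$

To count the cuts of $h_i$, observe that $v\in Q$ implies

$$\|v-y_1\|^2\ge\|v_i-y_1\|^2+\|v-v_i\|^2 .$$

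So $\|v_i-y_1\|^2\in[0,1]$ never decreases. It grows by more than $1/S_i$ at every cut that is not the first of its window. There are at most $S_i$ windows, and hence at most $2S_i\le2+2\sqrt{H_i}$ cuts. Summing over the instances in Proposition 2.1 completes the proof. □

## 4. Requesting gradients only when needed

In the last proof, every function is charged for the whole movement of $v$. We now divide this charge among the functions.

### 4.1. The method

A *schedule* assigns to each new window $W=(i,\tau,\delta)$ its length $\delta$ and a weight $\eta_W>0$ such that

$$\delta H_i\le\frac1{2\eta_W}.\tag{4.1}$$

It may also close a window early, after a cut. The *model* $\hat h_W$ is the maximum of the constant $1-N$ and all cuts of $W$ taken so far. Put

$$b(u)=\ln\frac{N}{1-u}\quad(u<1),\qquad b(u)=+\infty\quad(u\ge1),$$

and define

$$\psi(w)=\frac12\|w-y_1\|^2+\sum_W\eta_W\,b(\hat h_W(w)),\qquad\Psi=\min_Z\psi,\qquad E=\sum_W\eta_W .$$

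The sums run over all windows opened so far, including closed ones. Since $b(1-N)=0$, opening a window does not change $\psi$.

**Algorithm WB (windows with barriers).**

- **Initialization.** Set $\tau=1$ and $v=y_1$, and open a window for every $i$.
- **General step.** If $h_W(v)\le2$ for all open windows, advance with $v$. Otherwise choose an open $W$ with $h_W(v)>2$ and add its cut at $v$ to $\hat h_W$. If now $\Psi>\frac12+E\ln N$, stop and report $Z_0=\emptyset$. If not, let $v$ be the minimizer of $\psi$ over $Z$, and replace $W$ by a new window if the schedule requires it.

Both outputs are correct. For $y(2)$ this is Lemma 2.2(a). If $w\in Z_0$, then all models are nonpositive at $w$ by Lemma 2.2(b), so $\psi(w)\le\frac12+E\ln N$ and emptiness is never reported.

### 4.2. Convergence analysis

The following lemma bounds the cuts of all functions in a single inequality. The *weight of a cut* is the weight of its window.

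**LEMMA 4.1.** *As long as Algorithm WB has not stopped, the total weight of its cuts is at most*

$$\frac54+\Big(1+\frac52\ln N\Big)E .$$

*Proof.* The function $\psi$ is $1$-strongly convex and can only increase during the run. Thus $\Psi$ starts at $0$ and is nondecreasing.

Consider a cut $\ell$ of a window $W$, taken at $v$. Write $\eta=\eta_W$, and let $u=\hat h_W(v)\in[1-N,1)$ be the model value before the cut. By (4.1), $\nabla h_W$ is $1/(2\eta)$-Lipschitz. We distinguish three kinds of cuts.

*(i) The first cut of a window.* These cuts have total weight at most $E$.

*(ii) A later cut with $u=1-N$.* Let $\ell'$ be the preceding cut of $W$, taken at $v'$. Then $\ell'(v)\le1-N$, and

$$2<h_W(v)\le\ell'(v)+\frac1{4\eta}\|v-v'\|^2 .$$

Hence $\|v-v'\|^2\ge4N\eta$. Let $\psi'$ be the earlier function that $v'$ minimized. Then

$$\psi(v)\ge\psi'(v)\ge\psi'(v')+2N\eta .$$

So $\Psi$ has risen by at least $2N\eta$ between the moments just before these two cuts. For a fixed $i$, these periods do not overlap. Summing over the $N$ functions, the cuts of this kind have total weight at most half the current value of $\Psi$.

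*(iii) A cut with $u>1-N$.* We show that this cut raises $\Psi$ by at least $\eta/2$.

Let $\psi_0$ be $\psi$ without the term of $W$, and let $p=\eta b'(u)=\eta/(1-u)$. All terms of $\psi$ are finite near $v$, so the usual subdifferential rules apply. The constant $1-N$ is not active in $\hat h_W(v)$. The optimality condition therefore provides a convex combination $\bar\ell$ of cuts of $W$ such that $\bar\ell(v)=u$ and $v$ minimizes $\psi_0+p\bar\ell$ over $Z$. By strong convexity,

$$\psi_0(w)+p(\bar\ell(w)-u)\ge\psi_0(v)+\tfrac12\|w-v\|^2\qquad(w\in Z).\tag{4.2}$$

Put $e=h_W(v)-u$ and $a=\nabla\ell-\nabla\bar\ell$. Since $e>2-u$, we have $e>1$ and $e>1-u$. The function $h_W-\bar\ell$ is nonnegative on $\mathbb R^d$, and at $v$ it has value $e$ and gradient $a$. Its quadratic upper bound at the point $v-2\eta a$ gives

$$\eta\|a\|^2\le e .\tag{4.3}$$

Let $\lambda=(1-u)/e\in(0,1)$, so that $p\lambda=\eta/e$. The new model is at least $\bar\ell+\lambda(\ell-\bar\ell)$. Since $b$ is convex and increasing, the new term of $W$ at a point $w$ is at least

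$$\eta b(u)+p(\bar\ell(w)-u)+\frac\eta e\big(e+\langle a,w-v\rangle\big).$$

Adding (4.2) and using (4.3), we find that the new value of $\psi(w)$ is at least

$$\Psi+\eta+\frac\eta e\langle a,w-v\rangle+\frac12\|w-v\|^2\ \ge\ \Psi+\eta-\frac{\eta^2\|a\|^2}{2e^2}\ \ge\ \Psi+\frac\eta2 .$$

Thus the cuts of this kind have total weight at most twice the current value of $\Psi$.

The three bounds add up to $E+\frac52\Psi$. Since the algorithm has not stopped, $\Psi\le\frac12+E\ln N$, and the lemma follows. □

We do not know in advance which functions will need many cuts. The following schedule shortens the windows of a function as its cuts accumulate.

**The adaptive schedule.** For $j=0,1,\dots$, let

$$B=\lceil8+20\ln N\rceil,\qquad\beta_j=\frac{4^j}{N^2},\qquad S_{ij}=\max\big\{1,\big\lceil\sqrt{\beta_jH_i}\,\big\rceil\big\}.$$

Every function starts at stage $0$. At stage $j$, the windows of $h_i$ have length $1/S_{ij}$ and weight $\beta_j/(2S_{ij})$, so (4.1) holds. After $BS_{ij}$ cuts at stage $j$, if the algorithm has not stopped, the open window of $h_i$ is closed and $h_i$ enters stage $j+1$.

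**THEOREM 4.2 (main result).** *Under Assumptions A1 and A2, Algorithm WB with the adaptive schedule, combined with Proposition 2.1, finds an $\varepsilon$-optimal and feasible solution. Let $n_i$ be its number of evaluations of $\nabla g_i$. There is an absolute constant $C$ such that, on every instance, some $\omega\in\mathbb R^N_+$ with $\|\omega\|\le1$ satisfies*

$$n_i\le C\kappa\big(\omega_i\sqrt{K_i\ln N}+R\ln^2N\big),\qquad i=0,\dots,m.\tag{4.4}$$

*In particular,*

$$\sum_in_i\le C\kappa\Big(\sqrt{\ln N\textstyle\sum_iK_i}+RN\ln^2N\Big).\tag{4.5}$$

*The number of function values used is at most $N$ times the right-hand side of (4.5).*

*Proof.* Consider one instance of (GR), at any moment before the algorithm stops. Let $J_i$ be the current stage of $h_i$, and put $Y=\sum_i\beta_{J_i}$.

The windows of $h_i$ at stage $j$ open at times in $[1,2)$ spaced $1/S_{ij}$ apart. There are at most $S_{ij}$ of them, with total weight at most $\beta_j/2$. Summing the geometric series gives $E\le\frac23Y$.

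On the other hand, the cuts of a completed stage $j$ have total weight $B\beta_j/2$. All cuts together therefore weigh at least

$$\sum_i\sum_{j<J_i}\frac{B\beta_j}2=\frac B6\Big(Y-\frac1N\Big).$$

Since $1+\frac52\ln N\le B/8$, Lemma 4.1 gives $\frac B6(Y-\frac1N)\le\frac54+\frac B{12}Y$. Hence

$$Y\le\frac{15}B+\frac2N\le2.\tag{4.6}$$

In particular $J_i\le1+\log_2N$. The numbers of cuts and windows are thus bounded, and the algorithm stops.

Now let $J_i$ denote the final stages. The number of cuts of $h_i$, including a possible terminating cut, is at most

$$B\sum_{j\le J_i}S_{ij}\le B(2+\log_2N)+w_i\sqrt{H_i},\qquad w_i=2B\sqrt{\beta_{J_i}}.\tag{4.7}$$

By (4.6), $\|w\|^2=4B^2Y\le60B+8B^2/N=O(\ln N)$.

Let $w^{(k)}$ be this vector for the $k$th instance in Proposition 2.1. Summing (4.7) gives

$$n_i\le O(\kappa R\ln^2N)+\sqrt{K_i}\sum_kc_kw^{(k)}_i .$$

By the triangle inequality, $\|\sum_kc_kw^{(k)}\|=O(\kappa\sqrt{\ln N})$. This proves (4.4), and (4.5) follows from the Cauchy–Schwarz inequality.

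Finally, a general step uses at most $N$ function values. Each step takes a cut, ends a window, or is the last step. The number of windows of $h_i$ also obeys (4.7). The bound on function values follows after enlarging $C$. □

*Remark 4.1.* Suppose that one gradient of $g_i$ costs $\pi_i\ge0$. By (4.4), the total cost of the gradients is

$$O\Big(\kappa\sqrt{\ln N\textstyle\sum_i\pi_i^2K_i}+\kappa R\ln^2N\sum_i\pi_i\Big).$$

The method does not use the costs, so one run satisfies this bound for all of them.

### 4.3. Using only a most violated constraint

Suppose that the constraints cannot be queried individually. A *max-oracle* returns, at a point $x$, the quantities $f(x)$, $\nabla f(x)$, $G(x)$, an index $i\ge1$ with $g_i(x)=G(x)$, and $\nabla g_i(x)$.

**COROLLARY 4.3.** *Under Assumptions A1 and A2, an $\varepsilon$-optimal and feasible solution can be found deterministically with*

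$$O\big(\kappa(\sqrt{NK_{\max}\ln N}+RN\ln N)\big)$$

*calls of the max-oracle.*

*Proof.* For an instance of (GR), let $H=\max_iH_i$ and $S=\max\{1,\lceil\sqrt{H/(N\ln N)}\,\rceil\}$. Give all windows the length $1/S$ and the weight $\eta=1/(2SN\ln N)$, and close none early. Then (4.1) holds.

All open windows now share the point $z_W(v)$. By Proposition 2.1(b), one oracle call finds the largest $h_W(v)$ and the corresponding cut, so it implements a general step.

Since $E\le NS\eta=1/(2\ln N)$, the bound in Lemma 4.1 is at most $4$. There are thus at most $1+8SN\ln N$ cuts and $S$ advances. This is $O(\sqrt{NH\ln N}+N\ln N)$ calls, and we sum over the instances. □

## 5. Worst-case examples

The examples are built from the classical quadratic chain [13, section 2.1.2]. The second follows the deterministic finite-sum construction of Woodworth and Srebro [15].

Fix $\varepsilon$, $D$, and $L_0,\dots,L_m$. Let $X$ be the ball of diameter $D$ centered at the origin of $\mathbb R^n$, and let $V=D^2\max_iL_i+8\sqrt m\,\varepsilon$. Let $\mathcal P$ be the class of instances with these data that satisfy A1, A2, Slater's condition, and $\Lambda=0$. On this class $\kappa=1$.

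Throughout this section we consider a deterministic method that accesses the functions only through individual value and gradient queries. We assume that it solves every instance in $\mathcal P$ to accuracy $\varepsilon$ with at most $T$ queries of both kinds, and that

$$n\ge T+N+\sum_i\sqrt{K_i}.$$

Some restriction of this kind is needed, since otherwise finite differences could replace gradients.

**THEOREM 5.1.** *For every such method and every $\omega\in\mathbb R_+^N$ with $\|\omega\|\le1$, there is one instance in $\mathcal P$ on which the gradient counts satisfy*

$$n_i\ge\big\lfloor\omega_i\sqrt{K_i}/12\big\rfloor\quad(0\le i\le m),\qquad n_i\ge1\quad(1\le i\le m).$$

*Proof.* Let $k_i=\lfloor\omega_i\sqrt{K_i}/12\rfloor$. All vectors $e_{ij}$ below are orthonormal. If $k_i\ge1$, put $r_i^2=24k_i\varepsilon/L_i$ and

$$g_i(x)=\frac{L_i}8\sum_{j=1}^{k_i}(\xi_{ij}-\xi_{i,j-1})^2-\varepsilon,\qquad\xi_{i0}=r_i,\quad\xi_{ij}=\langle e_{ij},x\rangle .$$

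If $k_i=0$ and $i\ge1$, put $g_i(x)=\varepsilon(2-12\sqrt m\,\langle e_{i1},x\rangle/D)$ and $r_i=D/(4\sqrt m)$. If $k_0=0$, put $g_0\equiv-\varepsilon$. Each $g_i$ is convex with an $L_i$-Lipschitz gradient.

The point $x^*=\sum_{i,j}r_ie_{ij}$ has $g_i(x^*)=-\varepsilon$ for all $i$. It lies in $X$, since $\|x^*\|^2\le D^2/6+D^2/16<D^2/4$. It is a Slater point that minimizes $f$ on $\mathbb R^n$, so $\Lambda=0$. On $X$, the quadratics lie between $-\varepsilon$ and $L_iD^2/2$, and the affine functions are at most $8\sqrt m\,\varepsilon$. Hence the instance belongs to $\mathcal P$.

The vectors are chosen during the run. At each query of $\nabla g_i$, fix the next vector of $g_i$, if one remains. Choose it orthogonal to all fixed vectors and to all query points so far, including the current one. At the end, fix the remaining vectors in the same way, orthogonal also to the output $\hat x$. The dimension permits these choices.

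Every vector not yet fixed will be orthogonal to the current query point. So all answers, for values as well as gradients, are determined by the fixed vectors and agree with the final instance.

If $n_i<k_i$, then $\xi_{ik_i}=0$ at $\hat x$. The Cauchy–Schwarz inequality gives

$$g_i(\hat x)\ge\frac{L_ir_i^2}{8k_i}-\varepsilon=2\varepsilon .$$

Likewise, an affine constraint with $n_i=0$ has $g_i(\hat x)=2\varepsilon$. Since $t^*=-\varepsilon$, either case contradicts the correctness of the output. □

Thus (4.4) describes the worst-case gradient counts up to the factor $O(\kappa\sqrt{\ln N})$ and the additive logarithmic term. Three choices of $\omega$ are of interest.

- A coordinate vector shows that each term $\sqrt{K_i}$ in Theorem 3.1 is necessary.
- The choice $\omega_i\propto\pi_i\sqrt{K_i}$ forces a cost of at least $\frac1{12}\sqrt{\sum_i\pi_i^2K_i}-\sum_i\pi_i$. With unit costs and $\sum_in_i\ge m$, this gives $\sum_in_i=\Omega(m+\sqrt{\sum_iK_i})$.
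- If all $K_i=K$, take $\omega_0=0$ and $\omega_i=m^{-1/2}$ for $i\ge1$. A max-oracle call can be simulated with only one constraint gradient, so $\Omega(m+\sqrt{mK})$ calls are needed in sufficiently high dimension.

The next theorem shows that the saving in (4.5) cannot be extended to function values.

**THEOREM 5.2.** *Order the constraints so that $L_1\ge\dots\ge L_m$. Every method as above satisfies*

$$T\ge\lfloor q/2\rfloor\big\lfloor\sqrt{K_q}/12\big\rfloor\qquad(2\le q\le m).$$

*Proof.* Let $k=\lfloor\sqrt{K_q}/12\rfloor$ and suppose that $T<k\lfloor q/2\rfloor$. Divide the queries into consecutive rounds of size $\lfloor q/2\rfloor$, so that round $k$ is not completed. For $j\le k$, let $I_j$ be the set of indices in $\{1,\dots,q\}$ not queried in round $j$. Then $|I_j|\ge q/2$. For $1\le i\le q$, define

$$g_i(x)=\frac{L_q}8\sum_{j:\ i\in I_j}(\xi_j-\xi_{j-1})^2-\varepsilon,\qquad\xi_0=\frac D{2\sqrt k},\quad\xi_j=\langle e_j,x\rangle .$$

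All other functions equal $-\varepsilon$. The unit vector $e_j$ is fixed when round $j$ is completed, orthogonal to the earlier vectors and all queries so far. Vectors remaining at the end are also made orthogonal to the output $\hat x$.

A function queried in round $j$ does not contain the $j$th term. Its later terms vanish at the query point, together with their gradients. So the answers are well defined and consistent. The point $\xi_0\sum_je_j$ shows, as before, that the instance belongs to $\mathcal P$.

At $\hat x$ we have $\xi_k=0$, and therefore

$$G(\hat x)\ge\frac1q\sum_{i=1}^qg_i(\hat x)\ge\frac{L_q\xi_0^2}{16k}-\varepsilon=\frac{K_q\,\varepsilon}{64k^2}-\varepsilon>\varepsilon,$$

a contradiction. □

Theorems 5.1 and 5.2 give $T\ge m$, $\sqrt{K_0}=O(T)$, and $q\sqrt{K_q}=O(T)$ for $1\le q\le m$. Hence $\sum_i\sqrt{K_i}=O(T\ln N)$. When values and gradients are charged alike, the leading term $\sum_i\sqrt{K_i}$ from Theorem 3.1 is therefore optimal within a factor $O(\ln N)$. For equal $L_i$ it is optimal within a constant factor.

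We do not claim that the factors $\kappa$ and $\sqrt{\ln N}$ are best possible. We also leave open whether one deterministic method can attain the value counts of Theorem 3.1 together with the gradient counts of Theorem 4.2.

## Appendix A. Proof of Proposition 2.1

For an integer $j\ge0$, let $P_j=2^{-j}f+G_+$ and $P_j^*=\min_XP_j\le2^{-j}t^*$.

*Step 1: minimizing $P_j$.* We maintain $x\in X$ and numbers $l\le P_j^*\le P_j(x)\le u$, starting from $l=-V$, $u=2V$, and any $x\in X$. While $u-l>\varepsilon/4$, put $\Delta=(u-l)/9$ and $t=l+\Delta$, and define

$$h_0(x,r)=\frac{2^{-j}f(x)+r-t}\Delta,\qquad h_i(x,r)=\frac{g_i(x)-r}\Delta\quad(i\ge1).$$

The domain is $X\times[-4\Delta,3V]$. In the variables $(x/(2D),\,r/(10V))$ it has diameter at most $1$, and we may take $H_i=4L_iD^2/\Delta$. Property (b) is evident.

Start from the current $x$ and $r=t+4\Delta-2^{-j}f(x)$. Since $P_j(x)\le u=t+8\Delta$, we have $G_+(x)-4\Delta\le r\le3V$. So this point lies in the domain and has all $h_i\le4$. Solve the resulting instance of (GR).

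If emptiness is reported, then $P_j^*>t$. Indeed, otherwise a minimizer $x'$ of $P_j$ would give the point $(x',G_+(x'))\in Z_0$. We replace $l$ by $t$.

If a point $(x',r')$ is returned, then $2^{-j}f(x')\le t+3\Delta-r'$. Also $G_+(x')\le r'+4\Delta$, because $G(x')\le r'+3\Delta$ and $r'\ge-4\Delta$. Thus $P_j(x')\le u-\Delta$. We replace $x$ by $x'$ and $u$ by $u-\Delta$.

In both cases $u-l$ is multiplied by $8/9$, so there are $O(R)$ rounds. The factors $c=2\sqrt{\varepsilon/\Delta}$ increase geometrically and stay below $12$, so their sum is $O(1)$. The final point $x_j$ satisfies

$$2^{-j}(f(x_j)-t^*)+\gamma_j\le\varepsilon/4,\qquad\gamma_j=G_+(x_j).\tag{A.1}$$

*Step 2: choosing $j$.* Call $j$ *good* if $\gamma_j\le\varepsilon/2$, and *bad* otherwise. We have $f(x_j)-t^*\ge-2V$, and also $f(x_j)-t^*\ge-\Lambda\gamma_j$ if $\Lambda<\infty$. By (A.1), every $j$ with $2^j\ge\min\{2\Lambda,8V/\varepsilon\}$ is good.

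If $0$ is good, then $x_0$ is $\varepsilon$-optimal and feasible by (A.1). Otherwise test $j=1,2,4,8,\dots$ until a good index appears. Then bisect, keeping a bad lower endpoint and a good upper endpoint. After $O(\kappa)$ executions of Step 1 in all, we have a bad index $j$ such that $j+1$ is good. Put

$$s=\frac{\varepsilon/2}{\gamma_j+\varepsilon/4}\in(0,1),\qquad\bar x=sx_j+(1-s)x_{j+1}.$$

By convexity, $G(\bar x)\le s\gamma_j+\varepsilon/2\le\varepsilon$. By (A.1) for $j$ and $j+1$,

$$2^{-j}(f(\bar x)-t^*)\le s\Big(\frac\varepsilon4-\gamma_j\Big)+(1-s)\frac\varepsilon2=0 .$$

So $\bar x$ is $\varepsilon$-optimal and feasible. Multiplying the counts of Step 1 by $O(\kappa)$ gives the remaining claims. □
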